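# How Often Must a Coreset Be Updated? Tight Bounds for Last-layer Selection at Small Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods such as CREST choose examples from last-layer gradients and replace the coreset when it goes stale. We determine how many replacements are needed to reach a $\nu$-stationary point from a small training loss. We consider binary cross-entropy with initial loss at most $\Delta$, logits that are $G$-Lipschitz and $\beta$-smooth with $\beta\le G^2$, and coresets of size $k$. Let $\kappa=G\Delta/\nu$, and suppose $x=\kappa/\log(100k\kappa)$ exceeds a constant. If $\Delta\le 1/(100k\kappa)$, every dimension-free randomized method that selects from finite-precision logits needs
$$\Omega\Big(x^{2/3}\min\{x,\;1+\beta\Delta^2/\nu^2\}^{1/3}\Big)$$
coreset updates in the worst case. This holds even if forward passes and training on selected examples are free, and each update comes with a full gradient. When $k$ is at least a fixed polynomial in $\kappa$, constant-step SGD attains this bound up to a constant factor, using coresets that are valid around a line segment.

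## 1. Introduction

Late in training, most examples have a tiny loss, and back-propagating through them achieves little. Coreset methods use cheap forward passes to find the examples that matter, and train only on those. As the model moves, the selection has to be repeated. Each repetition interrupts training to search the data, so the number of updates is a basic measure of cost.

Yang, Kang and Mirzasoleiman (2023) proposed CREST, which keeps a coreset until a quadratic model of its loss disagrees with the training loss. Their experiments show that this saves many updates, especially late in training. Their theorem bounds the number of iterations, but not the number of updates.

It is not obvious how far the saving can go. A method could model the loss more accurately, keep every earlier coreset, or try many parameter values before it selects. We show that none of these avoids a polynomial number of updates at small loss. Our contributions are as follows.

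**A lower bound for last-layer selection.** Suppose the loss is too small for a uniform sample to be useful, in the sense that $\Delta\le1/(100k\kappa)$. We construct a high-dimensional dataset in which apparently learned examples block progress one after another. The bound covers arbitrary randomized selection rules, weights and optimizers with a dimension-free query budget, as long as unselected examples are seen individually only through finite-precision logits.

**Matching coresets without acceleration.** We prove that a gradient descent path stays close to a polygon with few sides, and that one coreset can serve a whole side. For $k\ge C\kappa^{11}$ this matches the lower bound, including its logarithmic dependence on $k$.

**The cost of non-convexity.** Where both bounds apply, consider a budget of $T\asymp\kappa^2$ gradient steps. Up to logarithms, the worst-case number of updates is $T^{1/3}$ for linear models and $T^{1/2}$ once $\beta\ge G\nu/\Delta$. We also determine the whole transition between the two.

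## 2. Related Work

One line of work selects examples during training, by matching gradients (Mirzasoleiman et al., 2020; Yang et al., 2023) or by importance sampling from last-layer gradients (Katharopoulos and Fleuret, 2018). Huang et al. (2021) build a coreset for a ball and rebuild it when the iterate leaves the ball. These works do not bound the number of updates from below.

A second line bounds the size of a single coreset that approximates the logistic loss everywhere (Munteanu et al., 2018). Such bounds do not apply to adaptive methods, which need accuracy only along their own path.

The closest work concerns the maximum of convex functions. Carmon et al. (2021) show that $\tilde\Theta(\epsilon^{-2/3})$ passes over a large dataset are necessary and sufficient for accuracy $\epsilon$. They sample by loss inside small balls and accelerate across balls. The same exponent governs deterministic matrix-vector algorithms for matrix games (Kornowski and Shamir, 2024). Thus the exponent $2/3$ in our linear case has clear precedents. One would also expect a proximal wrapper around ball acceleration to give our non-convex upper bound up to logarithms. What is new, to our knowledge, is the non-convex lower bound, its validity with free forward passes and batched selection, and its attainment by unaccelerated SGD with no logarithmic gap.

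Our construction borrows several devices. The non-convex gate is a variant of the chain of Carmon et al. (2020). Hiding a chain by a random rotation and permutation follows Carmon et al. (2021). Inserting convex chains between non-convex links appears in min-max lower bounds (Li et al., 2021; Zhang et al., 2021).

## 3. Problem Formulation and Background

Example $i\in[n]$ has a margin $f_i\in C^2(\mathbb R^d)$, which is its logit multiplied by its label. Labels are known. We minimize
$$\mathcal L(w)=\frac1n\sum_{i=1}^n\mathcal L_i(w),\qquad \mathcal L_i=\ell\circ f_i,\qquad \ell(z)=\log(1+e^{-z}),$$
starting from $w_0=0$. An *instance* satisfies
$$\|\nabla f_i\|\le G,\qquad \|\nabla^2f_i\|\le\beta,\qquad \mathcal L(w_0)\le\Delta. \tag{1}$$
Throughout, $0\le\beta\le G^2$, $0<\Delta\le1$ and $0<\nu\le G\Delta$. A point is $\nu$-stationary if $\|\nabla\mathcal L(w)\|\le\nu$.

By the last-layer gradient we mean the derivative of the loss with respect to the logit. It is determined by the margin and the label. We therefore give a *method* three operations:

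- A **forward pass** at any point returns all $n$ margins, each with error at most $\zeta$.
- An **update** selects at most $k$ examples. It also returns $\nabla\mathcal L$ at one chosen point, with error at most $\zeta G$.
- A **backward pass** at any point returns the exact value, gradient and Hessian of $f_i$, for any example selected so far.

Only updates are counted. A method may be randomized, and must tolerate any answers within the stated errors. It makes at most $Q$ queries, and its query points and output have norm at most $Q$. The method may choose any $\zeta>0$ and $Q<\infty$, depending on $n$ and on all other parameters, **but not on $d$**. This is what we mean by dimension-free.

These operations cover CREST's selection from logit gradients, its Hessian estimates on the coreset, and its checks of the training loss. We write
$$\kappa=\frac{G\Delta}{\nu},\quad K=\frac{\beta\Delta^2}{\nu^2},\quad \gamma=\log(100k\kappa),\quad x=\frac\kappa\gamma,\quad R^*=x^{2/3}\min\{x,1+K\}^{1/3}.$$

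## 4. Coreset Updates for Non-convex Models

**Challenges.** Two obstacles stand in the way of a tight bound.

**(C1)** A method can train far past the point at which its coreset goes stale, and then select every example that it has harmed. A hard instance must keep almost all important examples hidden even from this strategy.

**(C2)** A loss can grow by a factor $e^{G\rho}$ over a distance $\rho$. Sampling by current losses is therefore guaranteed to work only in a ball of radius about $(\log k)/G$. Covering a path of length $\Delta/\nu$ by such balls takes about $x$ updates, which can be much more than $R^*$.

### 4.1. Hiding the Important Examples

For **(C1)**, we make most of the data uninformative about where the obstacles lie. Half the examples are identical *drivers*, which reward motion along one coordinate. Almost all the others are *dummies* with a constant margin.

Hidden among the dummies are *links*. Each link ties one coordinate to the next, and looks like a dummy until one of the two moves. A block of $N$ consecutive ties must be discovered in order, and it restrains the model over a distance of about $\gamma N^{3/2}/G$. A non-convex gate in the driver opens the next block only after the previous block has moved.

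The bound $\beta$ allows $B\approx 1+K$ blocks. Keeping the gradient above $\nu$ requires $BN^{3/2}\lesssim x$. Maximizing the total length $BN$ under these constraints gives $R^*$.

### 4.2. Coresets for Line Segments

For **(C2)**, we use the fact that descent paths are mostly straight. To see why, consider gradient flow on a convex function. Suppose its speed falls by a fraction $\theta$ over a path of length $\Lambda$. Convexity between the endpoints forces progress of at least $(1-\theta)\Lambda$ in the initial direction. The sideways drift is then at most $\Lambda\sqrt{2\theta}$. Turning costs speed, and speed is limited. Lemma A.4 proves a version for non-convex losses and inexact discrete steps.

Along a short segment, each example's loss is controlled by its values at the two ends. We therefore sample by the *sum of the endpoint losses*, and keep the coreset while the iterate stays near the segment.

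To state the algorithm, rescale $w$ so that $G=1$, and divide all losses by $\Delta$. Set
$$\epsilon=1/\kappa,\quad b=\beta+\epsilon^2,\quad \eta=1/8,\quad \rho=(\log k)/44,\quad P=\lceil65\kappa^2\rceil,\quad m=\lfloor k/P\rfloor.$$
Take $\zeta=\log2$, so that the losses $\hat{\mathcal L}_i$ computed from a forward pass are correct within a factor 2. To *update from $p$* means to select $P$ mini-batches, each of $m$ independent draws from $p$.

> **Algorithm 1 (SGD with segment coresets).** Update from $p_i\propto\hat{\mathcal L}_i(w_0)$. For $t=0,\dots,P-1$:
>
> 1. Let $g_t$ be the average of $\nabla\mathcal L_i(w_t)/(np_i)$ over an unused mini-batch of the latest update. If $\|g_t\|\notin(\epsilon/2,2]$ or $t=P-1$, return $w_t$.
> 2. If $t=0$ or $\operatorname{dist}(w_t,I)>\rho$:
>    - Set $I=I_t:=\{w_t-hg_t/\|g_t\|:0\le h\le b^{-1/2}\}$.
>    - Call a point *low* if $\hat{\mathcal L}\le4e^\rho$ there. If the far end of $I$ is low, call it $\bar w$. Otherwise, bisect to find a low point $\bar w\in I$ followed within distance 1 by a point of $I$ that is not low.
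>    - Update from $p_i\propto\hat{\mathcal L}_i(w_t)+\hat{\mathcal L}_i(\bar w)$.
> 3. Set $w_{t+1}=w_t-\eta g_t$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds in the setting of Section 3 whenever $x\ge1200$.*

***Case 1 (Lower bound).*** *Suppose $\Delta\le1/(100k\kappa)$. For every method that makes at most $cR^*$ updates, there are an instance with $n\le k\kappa^2$ and admissible answers for which the output is $\nu$-stationary with probability at most $1/10$.*

***Case 2 (Upper bound).*** *Suppose $k\ge C\kappa^{11}$. On every instance, with probability at least $9/10$, Algorithm 1 returns a $\nu$-stationary point after at most $CR^*$ updates and $64\kappa^2$ steps. It uses $O(\log\kappa)$ forward passes per update and at most $k$ backward passes in total. It does not use the full gradients.*

Appendix A contains the proof. For $C\kappa^{11}\le k\le1/(100\kappa\Delta)$, the optimal number of updates is therefore:

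| Model | Updates |
|---|---|
| Linear or nearly linear, $K\le1$ | $\Theta\big((G\Delta/(\nu\log k))^{2/3}\big)$ |
| Mildly non-linear, $1\le K\le x$ | $\Theta\big((G^2\beta\Delta^4/(\nu^4\log^2k))^{1/3}\big)$ |
| Non-linear, $K\ge x$ | $\Theta\big(G\Delta/(\nu\log k)\big)$ |

**Case 1.** The bound depends on the loss only through $\Delta/\nu$, so a small loss does not by itself make updates rare. Within the stated range, squaring the coreset size saves only a constant factor. The links also have loss at most $\Delta$ until the model reaches them. An exclusion rule like CREST's, with a threshold above $\Delta$, would regard these essential examples as learned.

**Case 2.** The whole run uses at most $k$ examples, so a single coreset would have sufficed in hindsight. The updates are the cost of finding it. Some small-loss assumption is necessary in Case 1: if $k\ge C\kappa^{10}/\Delta$, one uniform sample suffices (Appendix A.2).

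**Limitations.** The bounds are worst-case, and we report no experiments. They match only for very small losses and large coresets, and we have not optimized the exponent 11. Case 1 does not cover selection from the features or full parameter gradients of unselected examples. For a linear model, these would reveal the whole dataset.

## 5. Conclusion

For binary cross-entropy at small loss and polynomially large coresets, we determined the number of updates that dimension-free last-layer selection requires, up to a constant factor. In this regime no refinement of the loss model or the optimizer improves on SGD with segment coresets by more than a constant in the worst case. Larger savings require more information about unselected examples, or further assumptions on the data.

## A. Appendix

Rescaling $w$ leaves $\kappa$ and $K$ unchanged. We therefore assume $G=1$, so that $\beta\le1$, $\nu=\Delta/\kappa$ and $K=\beta\kappa^2$.

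### A.1. Proof of Case 1

**Parameters.** Let $C_1$ be an absolute constant fixed below, and set
$$B=\max\Big\{1,\Big\lfloor\min\Big\{\frac{x}{1200},\frac K{C_1}\Big\}\Big\rfloor\Big\},\qquad N=\Big\lfloor\Big(\frac{x}{1200B}\Big)^{2/3}\Big\rfloor\ge1,$$
$$\lambda=2\gamma N^{3/2},\qquad W=B(N+1),\qquad n=100kW^2,\qquad \mu=\log(1/\Delta).$$
By assumption $\mu\ge\gamma>4$. Rounding down loses at most a factor 2, so
$$\frac{\kappa}{1800}\le B\lambda\le\frac\kappa{600},\qquad W\le2BN\le\frac{\kappa}{600},\qquad W=\Omega(B^{1/3}x^{2/3})=\Omega(R^*). \tag{2}$$
In particular $n\le k\kappa^2$. For small enough $c$, every integer $0\le R\le cR^*$ satisfies $R\le W/4$, and hence $2R+1<W$.

**The instance.** Take orthonormal vectors $u_{j,h}\in\mathbb R^d$ for blocks $1\le j\le B$ and positions $0\le h\le N$. Define
$$y_{j,h}(w)=\frac{\langle u_{j,h},w\rangle}{\lambda}\times\begin{cases}1,&h\in\{0,N\},\\ \sqrt N,&0<h<N,\end{cases}\qquad z_{j,h}=y_{j,h}-y_{j,h-1}\quad(h\ge1).$$
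Let $\phi(y)=1/(1+e^{-y})$. Fix a smooth $\psi$ with $0\le\psi'\le3$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$.

The first $n/2$ examples are drivers with a common margin $f_0$. If $B=1$, let $f_0=\mu+1+y_{1,0}/2$. Otherwise, let
$$f_0=\mu+1+\frac1B\Big[\phi(y_{1,0})+\sum_{j=2}^B\big(\psi(y_{j-1,N})\phi(y_{j,0})-\psi(-y_{j-1,N})\phi(-y_{j,0})\big)\Big], \tag{3}$$
which takes values in $[\mu,\mu+2]$.

The other $n/2$ examples include, for each $j$ and each $h\ge1$, a pair of links with margins $\mu\pm\gamma Nz_{j,h}$. The rest are dummies with margin $\mu$.

We check (1). All margins are at least $\mu$ at the origin, so $\mathcal L(0)\le e^{-\mu}=\Delta$. The links are affine, with gradient norm at most $\gamma N\sqrt{2N}/\lambda\le1$. If $B=1$, the driver is affine with gradient norm $1/(2\lambda)\le1$.

If $B\ge2$, the $B$ terms in (3) use disjoint coordinates and have bounded first and second derivatives. Hence, for an absolute constant $C_0$,
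$$\max\{\|\nabla f_0\|^2,\|\nabla^2f_0\|\}\le\frac{C_0}{B\lambda^2}\le\frac{1800^2C_0B}{\kappa^2}.$$
With $C_1=1800^2C_0$, this is at most $K/\kappa^2=\beta\le1$.

**Lemma A.1.** *If $|y_{B,N}(w)|<1$, then $\|\nabla\mathcal L(w)\|>\nu$.*

*Proof.* Let $j$ be the first block with $|y_{j,N}|<1$. If $B\ge2$, then because $\phi'$ is even,
$$\partial f_0/\partial y_{j,0}=\phi'(y_{j,0})/B,\qquad 0\le\partial f_0/\partial y_{j,N}\le3/B.$$
If $B=1$, these derivatives are $1/2$ and $0$.

Let $v_h$ be the vector in the span of block $j$ that adds 1 to $y_{j,h},\dots,y_{j,N}$ and fixes the other coordinates. Then $\|v_h\|\le\sqrt3\lambda<2\lambda$. By (2), it suffices to find $h$ with $|\langle\nabla\mathcal L,v_h\rangle|>\Delta/(300B)$. We use that $|\ell'|$ is decreasing and that $e^{-z}/2\le|\ell'(z)|\le e^{-z}$ for $z\ge0$.

First suppose that $|y_{j,0}|\le2$, or that $B=1$ and $y_{1,0}\le2$. The direction $v_0$ changes no link. It increases $f_0$ at rate at least $1/(10B)$, since $\phi'(2)>1/10$. Also $f_0\le\mu+2$. Therefore
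$$|\langle\nabla\mathcal L,v_0\rangle|\ge\frac12\cdot\frac{\Delta}{2e^2}\cdot\frac1{10B}>\frac\Delta{300B}.$$

In the remaining case, $|y_{j,0}|>2$ and $f_0\ge\mu$. Then some $h\ge1$ has $|z_{j,h}|>1/N$. The direction $v_h$ changes only this pair of links and possibly the drivers. The pair contributes a derivative of magnitude at least
$$\frac{\gamma N}{n}\big(|\ell'(\mu-\gamma)|-|\ell'(\mu)|\big)\ge\frac{\gamma Ne^\gamma\Delta}{4n}=\frac{\gamma N\kappa\Delta}{4W^2}\ge\frac{75\Delta}{B},$$
by (2). The drivers contribute at most $3\Delta/(2B)$ in magnitude. ∎

**A simulated run.** Choose the orthonormal vectors uniformly at random. Independently, place the links at uniformly random distinct indices in the second half of the data.

Number the vectors $u_1,\dots,u_W$ in lexicographic order. Let *pair $q$* be the pair of links that ties coordinates $q-1$ and $q$, when it exists.

Consider a method with at most $R$ updates, where $2R+1<W$. We may assume $\zeta\le1$. *Stage $r$* starts after update $r$, and ends with the next update request or the output.

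Put $q_0=1$, and let $q_{r+1}$ be the first index after $q_r$ that is not last in its block. Then $q_r\le2r+1<W$ for $r\le R$. Let $\Pi_r$ project onto the span of $u_1,\dots,u_{q_r}$. In stage $r$, answer a query at $w$ as follows.

- A forward pass returns the margins at $\Pi_rw$.
- An update returns $\nabla\mathcal L(\Pi_rw)$.
- A backward pass on a driver uses the function $f_0\circ\Pi_r$. On a member of a pair $q\le q_r$, it uses the true margin. On any other example, it uses the constant $\mu$.

Let $H_r$ consist of the method's random seed, the vectors $u_1,\dots,u_{q_r}$, and the indices of the members of all pairs $q\le q_r+1$.

At $\Pi_rw$, both members of a pair $q>q_r+1$ have margin $\mu$, and their loss gradients cancel. Since $q_r$ is not last in its block, each term of (3) involves either only coordinates up to $q_r$ or only later ones. Terms of the second kind vanish near $\Pi_rw$.

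Thus the forward and backward answers in stage $r$ are determined by the query and $H_r$. The gradient returned by the next update is determined by the query and $H_{r+1}$. By induction, **every query, selection and output in stage $r$ is a function of $H_r$**.

**Two unlikely events.** The first event is that a selection ending some stage $r$ includes a member of a pair $q>q_r+1$. Given $H_r$, each of these at most $2W$ examples is uniform over at least $n/2-2W\ge48kW^2$ indices. The event has probability at most
$$R\cdot\frac{2kW}{48kW^2}\le\frac1{48}.$$

The second event is that a query point or output $w$ in some stage $r$ satisfies $\sum_{q>q_r}\langle u_q,w\rangle^2>\zeta^2/4$. Given $H_r$, each such $u_q$ is a uniform unit vector in a space of dimension at least $d-W$. By Markov's inequality and a union bound, the event has probability at most
$$(R+1)(Q+1)\frac{4WQ^2}{(d-W)\zeta^2}.$$
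This is at most $1/48$ for large $d$.

**Conclusion of the proof.** Suppose neither event occurs. The margins depend only on the projection onto the span of all the $u_q$. They are 1-Lipschitz, and $\nabla\mathcal L$ is 2-Lipschitz. So all forward answers and full gradients are within $\zeta$ of the truth.

The backward answers are exact. Every link available in stage $r$ belongs to a pair $q\le q_r$. Every gate argument with index above $q_r$ has magnitude at most $\zeta/(2\lambda)<1/2$, so $f_0=f_0\circ\Pi_r$ near the query.

Finally, the output has $|y_{B,N}|<1$, so by Lemma A.1 it is not $\nu$-stationary.

Let the oracle give the simulated answers for as long as they are admissible, and exact answers afterwards. The method then succeeds with probability at most $1/24$ over the instance and its seed. Some fixed instance is at least as hard. ∎

**Remark.** Rounding is not needed against methods whose query points and output lie in the span of the first derivatives received so far. For them, the simulated points in stage $r$ satisfy $w=\Pi_rw$. The proof then works with $\zeta=0$ and $d=W$.

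### A.2. Proof of Case 2

Divide all losses by $\Delta$. Then $\mathcal L(w_0)\le1$, and the target gradient norm is $\epsilon$. Note that $b=(1+K)\epsilon^2\le2$.

Since $0<\ell''\le|\ell'|\le\ell$, each $F\in\{\mathcal L,\mathcal L_1,\dots,\mathcal L_n\}$ satisfies
$$\|\nabla F\|\le F,\qquad -bF\cdot\mathrm{Id}\preceq\nabla^2F\preceq2F\cdot\mathrm{Id},\qquad F(w')\le e^{\|w'-w\|}F(w). \tag{4}$$

**Lemma A.2.** *On a segment of length at most $b^{-1/2}$, each such $F$ is at most twice its larger endpoint value.*

*Proof.* Let $M$ be the maximum of $F$ on the segment. Its second derivative along the segment is at least $-bM$. Hence $F$ exceeds its linear interpolant by at most $bM\cdot b^{-1}/8=M/8$. ∎

Put $\delta=\epsilon^3/100$ and $a_t=\|g_t\|$. Call $g_t$ *accurate* if $\|g_t-\nabla\mathcal L(w_t)\|\le\delta$. If $a_t>\epsilon/2$, then $\delta\le\min\{1,b\}\,a_t/50$.

**Lemma A.3.** *Suppose $g_0,\dots,g_t$ are accurate and have norms above $\epsilon/2$. Then $\mathcal L(w_t)\le1$, $a_t\le2$, and*
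$$\mathcal L(w_t)-\mathcal L(w_{t+1})\ge\eta a_t^2/2. \tag{5}$$
*If $g_{t+1}$ is also accurate, then*
$$a_{t+1}\le(1+b)a_t,\qquad \mathcal L(w_t)-\mathcal L(w_{t+1})\ge\eta a_t\big(2a_{t+1}-(1+b)a_t\big). \tag{6}$$

*Proof.* Inductively $\mathcal L(w_t)\le1$, so $a_t\le1+\delta\le2$ and the step has length at most $1/4$. By (4), the Hessian eigenvalues along the step lie in $[-2b,4]$. The loss therefore falls by at least $\eta a_t^2-\eta\delta a_t-2\eta^2a_t^2$, which gives (5).

Let $A=\mathrm{Id}-\eta H$, where $H$ is the average Hessian along the step. The eigenvalues of $A$ lie in $[1/2,1+b/4]$, and $\|\nabla\mathcal L(w_{t+1})-Ag_t\|\le\delta$. Thus $\big|a_{t+1}-\|Ag_t\|\big|\le2\delta$, which gives the first part of (6).

The eigenvalues of $A^2-A$ are at most $3b/8$. Together with $\|Ag_t\|^2\ge a_t(2\|Ag_t\|-a_t)$, this gives
$$\langle Ag_t,g_t\rangle\ge a_t(2a_{t+1}-a_t-4\delta)-\tfrac38ba_t^2.$$
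Expanding the loss around $w_{t+1}$,
$$\mathcal L(w_t)-\mathcal L(w_{t+1})\ge\eta\langle Ag_t,g_t\rangle-\eta\delta a_t-b\eta^2a_t^2\ge\eta a_t\big(2a_{t+1}-a_t-5\delta-\tfrac12ba_t\big).$$
Since $5\delta\le ba_t/10$, the second part of (6) follows. ∎

Define the potential $\Phi_t=\epsilon/a_t+4bt$. While the estimates are accurate and have norms above $\epsilon/2$, (6) gives $\epsilon/a_{t+1}\ge\epsilon/a_t-2b$. Hence
$$\Phi_{t+1}-\Phi_t\ge2b. \tag{7}$$

**Lemma A.4 (Descent paths are mostly straight).** *Suppose $g_0,\dots,g_t$ are accurate and have norms above $\epsilon/2$. For $s<t$, let $D=\mathcal L(w_s)-\mathcal L(w_t)$ and $E=\Phi_t-\Phi_s$. Then*
$$\operatorname{dist}(w_t,I_s)\le16\kappa D\sqrt E.$$

*Proof.* Define
$$\Lambda=\eta\sum_{j=s}^{t-1}a_j,\qquad a_*=\min_{s\le j\le t}a_j,\qquad \theta=1-\frac{a_*}{a_s}+b(t-s).$$
By (5), $\Lambda\le2D/a_*$. By (7), $\epsilon/a_*-\epsilon/a_s\le E$ and $b(t-s)\le E/2$. Since $a_*>\epsilon/2$, these give $\theta\le2a_*E/\epsilon$, and so
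$$\theta\Lambda^2\le16\kappa^2D^2E.$$
It remains to show that $\operatorname{dist}(w_t,I_s)^2\le16\theta\Lambda^2$. The distance is at most the path length $\Lambda$, so we may assume $\theta<1/16$.

Now $b\le\theta$. For $s\le j\le t$, the definition of $\theta$ and (6) give
$$(1-\theta)a_s\le a_j\le e^\theta a_s\le(1+2\theta)a_s.$$
Summing the second part of (6),
$$D\ge\Lambda a_s\big(2(1-\theta)-(1+\theta)(1+2\theta)\big)\ge(1-6\theta)\Lambda a_s. \tag{8}$$

By Cauchy–Schwarz and (5), $\Lambda^2\le2\eta(t-s)$. So $b\Lambda^2\le\theta/4$, and in particular $\Lambda\le b^{-1/2}$. Lemma A.2 gives $\mathcal L\le2$ on the chord from $w_s$ to $w_t$, so the Hessian eigenvalues there are at least $-2b$. With $v=w_s-w_t$ and $u=g_s/a_s$, Taylor's theorem gives
$$D\le a_s\langle u,v\rangle+\delta\Lambda+b\Lambda^2.$$
Here $\delta\le\theta a_s/50$, and $b\Lambda\le\theta\eta(1+2\theta)a_s\le\theta a_s/4$. Combining with (8), we get $\langle u,v\rangle\ge(1-7\theta)\Lambda>0$.

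Also $\langle u,v\rangle\le\Lambda\le b^{-1/2}$, so the projection of $w_t$ onto the line through $I_s$ lies in $I_s$. Therefore
$$\operatorname{dist}(w_t,I_s)^2=\|v\|^2-\langle u,v\rangle^2\le14\theta\Lambda^2.\qquad∎$$

**The estimates are accurate.** Suppose the algorithm reaches step $t\ge1$ and all earlier estimates were accurate. Let the current segment start at $w_s$. Then $\hat{\mathcal L}(w_s)\le2$, so $w_s$ is low and the bisection was well defined.

The point $w_{t-1}$ is within $\rho$ of some $y\in I_s$, and $\mathcal L(y)\le e^\rho$ by (4). By Lemma A.2, $\mathcal L\le2e^\rho$ on $[w_s,y]$, so every tested point there is low. Hence $y$ is within distance 1 of $[w_s,\bar w]$, and $w_t$ is within distance $\rho+2$ of it. Applying (4) and Lemma A.2 to each example,
$$\|\nabla\mathcal L_i(w_t)\|\le4e^{\rho+2}\big(\hat{\mathcal L}_i(w_s)+\hat{\mathcal L}_i(\bar w)\big).$$
Since $\hat{\mathcal L}(w_s)+\hat{\mathcal L}(\bar w)\le6e^\rho$, we obtain
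$$\|\nabla\mathcal L_i(w_t)\|/(np_i)\le180e^{2\rho}.$$
At $t=0$ the same ratio is at most 4.

Given all that the algorithm has used so far, the next mini-batch consists of independent draws from $p$. So $g_t$ is conditionally unbiased. By Chebyshev's inequality, applied at the first inaccurate step, some estimate is inaccurate with probability at most
$$\frac{P\cdot180^2e^{4\rho}}{m\delta^2}=O\big(\kappa^{10}k^{-10/11}\big). \tag{9}$$
This is at most $1/10$ when $k\ge C\kappa^{11}$.

**Counting the updates.** Assume all estimates are accurate. By (5), each step lowers the loss by more than $\epsilon^2/64$. So the algorithm stops at some $t<64\kappa^2$ with $a_t\le\epsilon/2$, and then $\|\nabla\mathcal L(w_t)\|\le\epsilon$.

Let $0=t_0<\dots<t_J$ be the times at which a new segment is chosen. Let $D_l$ and $E_l$ be the quantities of Lemma A.4 between $t_{l-1}$ and $t_l$. That lemma gives $\rho\le16\kappa D_l\sqrt{E_l}$. Moreover,
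$$\sum_lD_l\le1,\qquad \sum_lE_l\le2+256b\kappa^2\le258(1+K).$$
By Hölder's inequality,
$$J\Big(\frac{\rho}{16\kappa}\Big)^{2/3}\le\sum_lD_l^{2/3}E_l^{1/3}\le\big(258(1+K)\big)^{1/3}.$$
By (5), the whole path has length at most $4\kappa$, so we also have $J\le4\kappa/\rho$. Since $k\ge100\kappa$, we have $\kappa/\rho\le88x$. The number of updates is therefore $J+2=O(R^*)$.

Each segment has length at most $\kappa$, so each bisection uses $O(\log\kappa)$ forward passes. The run uses at most $Pm\le k$ backward passes. ∎

**Uniform sampling at larger loss.** Since $|\ell'|^2\le\ell$, the normalized losses satisfy $\frac1n\sum_i\|\nabla\mathcal L_i\|^2\le1/\Delta$ wherever $\mathcal L\le1$. Make a single update from the uniform distribution and omit step 2. The failure probability (9) becomes $O(\kappa^{10}/(k\Delta))$, and (5) again gives a stationary point. Hence one update suffices when $k\ge C\kappa^{10}/\Delta$.
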